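# Witnesses That Cannot Cancel: How Far Non-Negative Closed Forms Reach, and What Signs Add

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagator layer sums over all walks of a graph with non-negative gates. It was introduced to escape the doubling of reach that limits stacked pair layers. We show that the escape fails when the answer depends on cancellation. The task is to find the sign of an entry of $(I-A)^{-1}$ on a well-conditioned signed acyclic graph with $n$ vertices, which one solve with signed gates does with $O(\log n)$ bits. We consider networks that start from anonymous states and must tolerate a relative error $2^{-b}$ in their non-negative walk sums. Their gates, temperatures, widths and read-outs are arbitrary.

The precision law concerns pair states without markers. On chains built from mutually unbiased bases of $\mathbb R^W$, $P$ pair layers and $L$ walk layers reach exactly $2^P\lceil 2b/\log_2W\rceil^L$ steps. With $O(\log n)$ bits, such networks need $\Theta(\log n)$ layers, as they would with no closed form at all. Sums over series–parallel witnesses of polynomial size do not change this.

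The order law allows markers and states on tuples of any length, and limits walks to $2^b$ steps. If the orders of the walk layers sum to $R$, then $P+R\log(b+\log n)=\Omega(\log n)$. Hence anonymous randomised, nondeterministic and post-selected pebble automata running in quasi-polynomial time need $\Omega(\log n/\log\log n)$ pebbles for a problem that a quantum automaton solves with two.

## 1 Introduction

Closed forms promise to replace depth. Mohsenvand [1] describes a layer by the family of witnesses it sums over, and proves that $L$ pair layers search $2^L-1$ steps from anonymous states. His propagator passes this bound by summing walks of every length in one linear solve. Its gates are non-negative, as are the potentials in his size law. The depth law of that paper does not cover the propagator, and its size law does not cover signed potentials. It therefore leaves open how much depth a non-negative closed form can replace, and whether signs would replace more.

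In exact arithmetic signs add nothing, because a signed sum over walks is the difference of two non-negative sums. Exact counts of coloured walks define the walk refinement of Lichter, Ponomarenko and Schweitzer [2], one round of which can do the work of logarithmically many pair layers. The two sums may, however, agree in almost all their digits. This alone proves little about a network, which can choose other gates, sum over short stretches, threshold the results and sum again.

We determine what the best such strategy achieves, for anonymous networks that tolerate a relative error $2^{-b}$ in each walk sum. On an explicit family of inputs, and for pair states without markers, a walk layer multiplies reach by a factor $\Theta(b/\log n)$ when $b\ge\log_2 n$, and we find the factor exactly (Theorem 1). A lower temperature cannot raise it, since the bound holds for all gates, including zero gates and the zero-temperature limit. Series–parallel witnesses of polynomial size also gain only a constant factor at $O(\log n)$ bits (Theorem 2). Walks over tuples, with at most $2^b$ steps, obey a bound in which order and depth are interchangeable (Theorem 3). One signed solve answers every question in all three cases (Table 1).

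**Table 1 | The cost of signed search.** Worst case over well-conditioned inputs with $n$ vertices, from anonymous states. $C$ is an absolute constant.

| Layers available | Bits $b$ | Cost |
|---|---|---|
| Solve with signed gates | $O(\log n)$ | one layer |
| Exact walk counts | unbounded | one layer |
| Pair layers and non-negative walk layers, no markers | $O(\log n)$ | $\Theta(\log n)$ layers |
| Pair layers and non-negative series–parallel sums of polynomial size, no markers | $O(\log n)$ | $\Theta(\log n)$ layers |
| Non-negative walk layers of any order alone, with markers, at most $2^b$ steps | $C\log^2n\le b\le n$ | total order $\Theta(\log n/\log b)$ |

## 2 Signed search, walk layers and precision

Signed search asks whether positive or negative walks prevail. The input is a directed acyclic graph on $n$ vertices with real weight matrix $A$. Its depth is the length of its longest path. The transfer

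$$X=(I-A)^{-1}=\sum_{d\ge0}A^d \tag{1}$$

is the partition function of its walks. We call the input *well conditioned* if $|A_{uv}|\le1$ and $\|A^d\|\le n^2$ for every $d$, in operator norm. A question is a pair with $|X_{uv}|\ge1/n$, and its answer is the sign of $X_{uv}$.

A propagator with the signed gates $A$ answers every question, and does so stably. Since $\|X\|\le n^3$, changing each weight by at most $n^{-9}$ changes each entry of $X$ by less than $1/n$. Thus $O(\log n)$ bits suffice.

A *pair network* keeps a state $z_{uv}$, in an arbitrary set, for each ordered pair of vertices. The initial state is anonymous: it is a function of $A_{uv}$, $A_{vu}$ and whether $u=v$. A pair may read $z_{vu}$, $z_{uu}$ and $z_{vv}$ at no cost. There are two kinds of layer.

A *pair layer* replaces $z_{uv}$ by any function of $z_{uv}$ and the multiset $\{\!\{(z_{uw},z_{wv})\}\!\}_w$. This is the class in the depth law of [1]. It is exact, and it may use signs freely.

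A *walk layer* treats states as colours. For a word $\alpha=\alpha_1\cdots\alpha_T$ of colours, let

$$N_\alpha(u,v)=\#\{u=w_0,w_1,\dots,w_T=v:\ z_{w_{\tau-1}w_\tau}=\alpha_\tau\text{ for all }\tau\}. \tag{2}$$

The pair $(u,v)$ receives, for every word, a number $\tilde N_\alpha$ with

$$|\tilde N_\alpha-N_\alpha|\le2^{-b}N_\alpha, \tag{3}$$

where $b>0$. Its new state is any function of these numbers and its old state. A *run* is a choice of all the errors. A network answers a question if it is right in every run.

Walk layers include every non-negative sum over walks. If gates $G$ and a source $S$ are non-negative functions of the state, each entry of $S(I-G)^{-1}$ is $\sum_\alpha c_\alpha N_\alpha$ with $c_\alpha\ge0$. Errors of the form (3) change this sum by a relative amount at most $2^{-b}$. A propagator network that tolerates such errors in its outputs is therefore in the class, at every temperature and with any number of channels. The same holds for PageRank and heat kernels. Boolean and max-plus closures depend only on which counts vanish, and (3) reports that exactly.

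## 3 How far a non-negative closed form reaches

The hard inputs lose the same number of bits on every hop, whatever its length. Let $W\ge4$ be a power of 4. There are $W/2+1$ orthonormal bases of $\mathbb R^W$ such that $|\langle u,v\rangle|=W^{-1/2}$ whenever $u$ and $v$ come from different bases [3–5]. For $1\le D\le W/2$, take $D+1$ of them, and let the *stage* $F_i$ consist of the vectors of the $i$th basis and their negatives. The *unbiased chain* has the $n=2W(D+1)$ vertices of $F_0,\dots,F_D$ and the weights

$$A_{uv}=\tfrac12\langle u,v\rangle\qquad(u\in F_i,\ v\in F_{i+1}). \tag{4}$$

Since $\sum_{w\in F_i}ww^\top=2I$, we have $\|A\|=1$, and $X_{uv}=\frac12\langle u,v\rangle$ whenever $u\in F_i$, $v\in F_j$ and $i<j$. Every such pair is a question, at distance $j-i$. The pairs $(u,v)$ and $(u,-v)$ have opposite answers.

**Theorem 1 (Precision law).** *Let $K=\lceil2b/\log_2W\rceil$, and fix any sequence of $P$ pair layers and $L$ walk layers of precision $b$.*

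*(i) Some pair network with these layers answers every question on the unbiased chain at distance at most $2^PK^L$.*

*(ii) Every pair network with these layers has a run that ends with $z_{uv}=z_{u,-v}$ for every question at distance greater than $2^PK^L$.*

*So the reach on the chain is exactly $2^PK^L$.*

For example, at $W=256$ a walk layer multiplies reach by 6 with 24 bits. With 8 bits it multiplies reach by 2, as a pair layer does. For $D=W/2$ and $b=O(\log n)$, the factor $K$ is a constant and $\Omega(\log n)$ layers are needed. Read as a bound on precision, for $L\ge1$, answering at distance $D$ requires

$$b>\tfrac12\Big((D/2^P)^{1/L}-1\Big)\log_2W, \tag{5}$$

where $\log_2W=\Theta(\log n)$. The row cap of [1] does not affect part (ii), because row sums on the chain depend only on the stage (Proofs).

The chain is a worst case among contractions, up to a constant factor in $b$.

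**Proposition 1 (Blocks of $K$ steps).** *Let $K\ge2$ be an integer, $\kappa\ge1$ and $2^PK^L\ge D$. A pair network with at most $P$ pair layers and $L$ walk layers answers every question on every input of depth at most $D$ whose powers satisfy $\|A^d\|\le\kappa$, at precision*

$$b=O\big(K\log(\kappa n)+(P+L)\log\kappa\big).$$

For $\kappa=1$ this matches (5) once $(D/2^P)^{1/L}\ge2$. The precision needed is then $\Theta((D/2^P)^{1/L}\log n)$.

Witnesses that branch do not remove the logarithmic depth. A series–parallel pattern is built from single coloured edges by joining two-terminal patterns end to end or side by side. Its count at $(u,v)$ is the number of maps of its vertices into the graph that respect the colours and send the terminals to $u$ and $v$.

**Theorem 2 (Series–parallel witnesses).** *Replace each walk layer of a pair network by a layer that reports, with relative error $2^{-b}$, the count of every series–parallel pattern with at most $N$ edges. Then Theorem 1(ii) holds with $K=(N2^b)^{2/\log_2W}$. In particular, if $N$ and $2^b$ are polynomial in $n$, the chain with $D=W/2$ needs $\Omega(\log n)$ layers.*

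This covers every polynomial of degree at most $N$ that is built from non-negative gate matrices by sums, matrix products and entrywise products. The number of operations is unrestricted, so the layer may run a whole dynamic programme, such as the inside pass of a parser.

The obstruction also appears in undirected graphs without weights.

**Proposition 2 (Walk encodings and eigenvectors).** *Let $D$ be odd and $\sqrt W\ge2(D+2)$. Keep the positive edges of the unbiased chain, and forget their weights and directions. Theorems 1(ii) and 2 hold for this input. Its adjacency matrix has an eigenvalue at distance $\Omega(\sqrt W/D^2)$ from the rest of the spectrum, whose eigenprojector has the entry $\Theta(D^{-3})\langle u,v\rangle$ at $u\in F_0$, $v\in F_D$.*

Walk encodings and eigenprojector encodings are equally expressive in exact arithmetic [6], although their truncations differ [7]. Taking $D=\Theta(\sqrt W)$ shows that precision separates them too. With $O(\log n)$ bits, a pair network needs $\Omega(\log n)$ rounds of walk encodings to recover the signs of one well-separated eigenprojector.

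## 4 What higher order buys

A walk over tuples can remember where it has been, so we now allow it. A *tuple network* keeps states on tuples of any length. The initial state of a tuple is a function of its atomic type: its equalities, the entries of $A$ among its vertices, and markers for the two vertices $s$ and $t$ of the question. A tuple may read, at no cost, all earlier states of tuples formed from its own entries.

A *sum layer* gives the tuple $x$ any function of the multiset $\{\!\{z(x,v)\}\!\}_v$. A pair layer is one sum layer, and attention over $r$-tuples of partners is $r$ of them. A *walk layer of order $k$* treats the states of pairs of $k$-tuples as colours. It reports the counts (2) for walks on $k$-tuples, subject to (3), for all words of length at most $2^b$.

The limit on length is a stability condition. If the walks of a convergent non-negative sum have mean length $\ell$, then $\ell$ is the relative condition number of the sum with respect to its gates. By Markov's inequality, truncation at $2^b$ steps loses at most a fraction $\ell/2^b$ of the sum. Sums with polynomial condition number, read with inverse-polynomial relative error, are therefore covered with $b=O(\log n)$.

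**Theorem 3 (Order law).** *Consider a tuple network with $P$ sum layers and with walk layers of precision $b\ge1$ whose orders sum to $R$. Let $m$ be the least even integer with $m\ge4(b+\log_2n)+2$, and suppose that*

$$2P+R\log_2(16m)\le\log_2(n/3). \tag{6}$$

*Then there are two well-conditioned inputs on $n$ vertices, of depth $2^{P+1}(m+1)^R$, with $X_{st}=1$ and $X_{st}=-1$, on which the network has runs that end with the same state at $(s,t)$.*

Proposition 1, with $\kappa=n^2$, shows that this is tight in two regimes. For constant $P$ and a constant number $L\ge1$ of layers of order one, the precision needed is $n^{1/L+o(1)}$. For $P=0$ and $C\log^2n\le b\le n$, the total order needed is $\Theta(\log n/\log b)$, and layers of order one attain it. In that range, a layer of order $k$ is worth no more than $O(k)$ layers of order one.

The same bound separates classical from quantum walkers. An *anonymous automaton* has $k$ pebbles, which start on $s$, and any amount of other memory. In each step it reads the atomic type of its pebbles and updates its memory. It may then move a pebble to a vertex chosen uniformly at random, or nondeterministically.

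**Corollary 1 (Pebbles).** *A bounded-error, post-selected or nondeterministic anonymous automaton that decides signed search in time $T$ on all well-conditioned $n$-vertex inputs has $\Omega(\log n/\log\log(nT))$ pebbles. A quantum automaton decides it with bounded error in polynomial time, using two vertex registers, $O(\log n)$ further qubits, and only operations that commute with relabelling the vertices.*

Well-conditioned inversion lies in quantum logarithmic space [8] and is complete for its unitary version [9]. Whether randomised logarithmic space can perform it is open. Corollary 1 gives a negative answer for anonymous machines. In quasi-polynomial time their pebbles occupy $\Omega(\log^2n/\log\log n)$ bits, close to the $O(\log^2n)$ bits of recursive squaring.

## 5 Discussion

A non-negative closed form removes depth only when its witnesses need not cancel. The search task of [1] asks whether a walk exists, and our results do not conflict with the propagator's success there. Signed search has the same witnesses and is well conditioned, yet at $O(\log n)$ bits a non-negative closed form on pair states saves only a constant factor of depth. A signed solve avoids the loss because it cancels at each stage, before the totals grow. This gives a worst-case reason to allow signs or rotations in the gates of a solve, as some walk encodings already do [10].

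The proofs draw on several sources. Exact walk refinement is from [2], and the algebra of real unbiased bases is that of a known association scheme [11]. A loss that multiplies along a signed computation is the familiar sign problem, quantified for sampling in [12]. Twists that local tests cannot detect go back to Cai, Fürer and Immerman [13]. Spending one level of a recursive graph on each pebble follows the lower bounds for jumping automata [14,15]. Etessami and Immerman showed that transitive closure with counting cannot decide tree isomorphism [16].

Other separations between signed and non-negative computation concern circuit size [17] or the rank of attention features [18]. Precision bounds are also known for one-layer Transformers [19]. The contributions here are the exact exchange rate between bits and depth against all choices of gates, its extension to series–parallel witnesses, and the bound for approximate walk counts of every order.

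The results have limits. They are worst-case statements about representation and say nothing about training. They assume tolerance to every error allowed by (3), so they do not cover a network that depends on one particular rounding. They assume anonymous states, since with vertex names and unbounded width two pair layers see the whole input. For the same reason, Corollary 1 does not separate complexity classes. Finally, at $b=O(\log n)$ the order law is weaker than the precision law by a factor $\log\log n$. We do not know whether markers or higher order can save that factor.

## A Proofs

### Theorem 1 (precision law)

**Zonal kernels.** Call a matrix on $F_i\times F_j$ *zonal* if its entries depend only on $\langle u,v\rangle$. Put

$$E_0=\frac1{2W},\qquad E_1=\frac{\langle u,v\rangle}2,\qquad E_2=\frac{\langle u,v\rangle^2-1/W}2 .$$

For $i=j$ these are the projections onto constant functions, odd functions and even functions of sum zero. For $i\ne j$, $E_2$ vanishes. Every zonal matrix is

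$$M=\mu E_0+\sigma E_1+\nu E_2,\qquad \mu=\sum_vM_{uv},\quad\sigma=\sum_vM_{uv}\langle u,v\rangle,$$

where we set $\nu=0$ if $i\ne j$. Since $\sum_{w\in F_l}w=0$ and $\sum_{w\in F_l}ww^\top=2I$, a product of zonal matrices is zonal, and each of $\mu,\sigma,\nu$ multiplies.

If $M\ge0$, then $|\sigma|\le\mu$ for $i=j$, and $|\sigma|\le\mu/\sqrt W$ for $i\ne j$. In the second case, for $M\neq0$,

$$M_{uv}=\frac\mu{2W}\big(1+\delta\operatorname{sign}\langle u,v\rangle\big),\qquad\delta=\frac{\sqrt W\sigma}\mu. \tag{7}$$

We call $\delta$ the *bias* of $M$, and give the zero matrix bias zero.

**Part (ii).** Call a state *$r$-local* if, for $u\in F_i$ and $v\in F_j$, it is a function of $(i,j,\langle u,v\rangle)$, and of $(i,j)$ alone when $|i-j|>r$. The initial state is 1-local, and the free reads preserve locality.

In an $r$-local state, the indicator of a colour on $F_i\times F_j$ is non-negative and zonal, with $\sigma=0$ if $|i-j|>r$. Its row sums depend only on $i$ and $j$, so dividing gates by their row sums also preserves locality. Each $N_\alpha$ is a sum, over sequences of stages, of products of these indicators. It is therefore zonal.

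A pair layer sees the counts for words of length two. If $|i-j|>2r$, one of the two hops is longer than $r$, so these counts are constant on $F_i\times F_j$. The new state is $2r$-local.

For a walk layer, let $|i-j|>Kr$. Each sequence of stages from $i$ to $j$ either has a hop longer than $r$, which gives $\sigma=0$, or changes stage at least $K+1$ times, which gives $|\sigma|\le\mu W^{-(K+1)/2}$. Summing over sequences and using (7), we get $N_\alpha=\bar N(1\pm\delta)$ with $|\delta|\le W^{-K/2}\le2^{-b}$.

Report $\bar N(1-\delta^2)$ for both signs. Its ratio to the true count is $1\mp\delta$, so (3) holds. At all other pairs report the true counts. The new state is $Kr$-local. After all the layers, the state is $2^PK^L$-local.

**Part (i).** We maintain the state $(j-i,\operatorname{sign}\langle u,v\rangle)$ when $0<j-i\le r$, and a blank otherwise. For $r=1$ this is read from $A_{uv}$.

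The indicator of the colour $(d,+)$ is $WE_0+\sqrt WE_1$ on each $F_i\times F_{i+d}$. So for $q\ge2$, the word $(d_1,+)\cdots(d_q,+)$ has count zero unless $j-i=d_1+\dots+d_q$, and then its count is

$$\tfrac12W^{q-1}\big(1+W^{-(q-1)/2}\operatorname{sign}\langle u,v\rangle\big)>0 .$$

The intervals that (3) allows for the two signs are disjoint if $W^{-(q-1)/2}>2^{-b}$. This holds for every $q\le K$. A walk layer therefore reads the distance and the sign up to distance $Kr$. A pair layer has the exact counts for $q=2$ and reaches $2r$. □

### Proposition 1

Discard surplus layers and reduce $K$ if necessary, so that $K\le n$ and $2^PK^L\le n^2$. The state holds matrices $M_d$ for $d\le r$, with $\|M_d-A^d\|\le e$. Initially $r=1$ and $e=0$.

A walk layer approximates each $A^d$ with $d\le Kr$ by a product of $K$ stored matrices. An entry of this product is $\sum_\alpha c_\alpha N_\alpha$ with signed coefficients. While $e\le\kappa$, we have $\sum_\alpha|c_\alpha|N_\alpha\le n^{K-1}(2\kappa)^K$. Using the reported counts therefore adds an error of norm at most $\rho=2^{-b}(2\kappa n)^K$.

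In the expansion of the product, a term with $j$ inherited errors contains at most $j+1$ powers of $A$. While $K\kappa e\le1$, the inherited error is thus at most

$$\kappa\big((1+\kappa e)^K-1\big)\le2K\kappa^2e .$$

A pair layer does the same with two factors and $\rho=0$. Throughout the network, $e\le L\rho\,n^4\kappa^{2(P+L)}$. Take

$$b=K\log_2(2\kappa n)+(2P+2L+1)\log_2\kappa+8\log_2n .$$

Then $e\le1/(\kappa n^3)$, which justifies both conditions on $e$. The sum $\sum_{d\le D}M_d$ is within $n^{-2}$ of $X$. □

### Theorem 2 (series–parallel witnesses)

Let the state be $r$-local, and put $\gamma=\frac12\log_2W$. Fix a pattern and a stage for each of its vertices. Its count is non-negative and zonal, because both matrix products and entrywise products preserve these properties. We claim that, if it has $N'$ edges and its terminals are at distance $d\ge1$, its bias satisfies

$$|\delta|\le N'(r/d)^\gamma. \tag{8}$$

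For one edge, $\delta=0$ if $d>r$, and $|\delta|\le1$ otherwise.

For two patterns side by side, the count is zero or has bias $(\delta_1+\delta_2)/(1+\delta_1\delta_2)$. Its modulus is at most $|\delta_1|+|\delta_2|$.

For two patterns end to end, suppose first that the middle vertex has the stage of a terminal. Then $|\sigma|\le\mu$ for the part within that stage, so $|\delta|$ is at most the modulus of the bias of the other part. Otherwise $\delta=\delta_1\delta_2/\sqrt W$. One part, say the first, spans a distance at least $d/2$, so

$$|\delta|\le|\delta_1|\,2^{-\gamma}\le N'(2r/d)^\gamma2^{-\gamma}.$$

This proves (8) by induction. Summing over the stages of the inner vertices preserves the bound.

For $d>r(N2^b)^{1/\gamma}$, the bias is below $2^{-b}$, and we report $\bar N(1-\delta^2)$ as before. The layer multiplies the locality by at most $(N2^b)^{1/\gamma}$. □

### Proposition 2

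The initial state is 1-local, which is all that the two lower bounds use. The blocks of the adjacency matrix between neighbouring stages are $WE_0+\sqrt WE_1$. Its eigenvalues are therefore $0$, $W\theta_j$ and $\sqrt W\theta_j$, where

$$\theta_j=2\cos\frac{\pi j}{D+2},\qquad 1\le j\le D+1,$$

are the eigenvalues of a path.

As $D$ is odd, $|\theta_j|\ge2/(D+2)$, so $|W\theta_j|\ge4\sqrt W$. Also $\theta_1\ge1$ and $\theta_1-\theta_2=\Omega(D^{-2})$. This isolates $\sqrt W\theta_1$ as claimed. The block of its projector on $F_0\times F_D$ is $\frac2{D+2}\sin^2\big(\frac\pi{D+2}\big)E_1$. □

### Theorem 3 (order law)

**Skeletons.** A skeleton has terminals $s$ and $t$, inner stages $U_1,\dots,U_h$, and a sign $\xi=\pm1$. Put $U_0=\{s\}$ and $U_{h+1}=\{t\}$. Its *slots* are the pairs in the *bundles* $U_i\times U_{i+1}$, for $0\le i\le h$. Each slot $e$ has a sign $\xi_e$, and each inner vertex has a weight. We use two skeletons.

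The *short* skeleton has $h=1$ and $U_1=\{1,-1\}$, with weights $\frac12$. The slot $(s,u)$ has sign $u$, and the slot $(u,t)$ has sign $\xi u$.

The *long* skeleton has $h=m$ and weights $1/(2\sqrt2)$. Its even stages are copies of $\{(\pm1,0),(0,\pm1)\}$, and its odd stages are copies of $\{(\pm1,\pm1)/\sqrt2\}$. Give $s$ the vector $(1,0)$ and $t$ the vector $\xi(1,1)/\sqrt2$. The slot $(u,v)$ has sign $\sqrt2\langle u,v\rangle$.

In the long skeleton, sum the products of signs and intermediate weights over the paths from $u$ to a later vertex $v$. Since $\sum_{w\in U_i}ww^\top=2I$, the result is $\sqrt2\langle u,v\rangle$. In both skeletons, the sum from $s$ to $t$ is $\xi$.

**Nesting.** List one short skeleton for each sum layer and $k$ long skeletons for each walk layer of order $k$, in the order of the layers. A *gadget* of level 0 and sign $\xi$ is a path $s\to w\to t$ with edge signs $\xi$ and $1$. A gadget of level $j$ is the $j$th skeleton with each slot $e$ replaced by a gadget of level $j-1$ and sign $\xi_e$.

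Each edge's weight is its sign times the weight of its head. Midpoints $w$ and the outermost $t$ have weight 1. Our two inputs are the gadgets of level $P+R$ with $\xi=\pm1$. By induction, $X_{st}=\xi$, and the depth is $2^{P+1}(m+1)^R$.

The skeletons have 4 and at most $16m$ slots, and fewer inner vertices than slots. So the inputs have at most $3\cdot4^P(16m)^R\le n$ vertices, and we pad them with isolated vertices.

A sum over paths factorises at the terminals that the paths must cross. There are at most two factors per level. Each has modulus at most $\sqrt2$ at a long level and at most 1 elsewhere. Hence $|X_{uv}|\le2^R\le n$. All paths between two given vertices have the same length, so each entry of $A^d$ is zero or an entry of $X$. Thus $\|A^d\|\le n^2$, and the inputs are well conditioned.

**Locality.** A *$j$-cell* is the set of non-terminal vertices of one copy of a level-$j$ gadget. A *$j$-assignment* $\xi$ gives each $j$-cell an arbitrary sign. Filling each cell with the gadget of that sign defines a graph on the same vertex set. An assignment at one level induces assignments at all lower levels.

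Let $\mathcal G_j$ be the group generated by the permutations of one inner stage of one gadget of level above $j$, which carry the slots and their contents along. This group fixes the outermost $s$ and $t$. For a tuple $x$, let $\xi[x]$ list the signs of the $j$-cells containing its entries, with 0 for an entry in no such cell.

A family of states $z^\xi$, indexed by $j$-assignments, is *$j$-local* if

$$z^\xi(x)=z^{\xi'}(\pi x)\quad\text{whenever }\pi\in\mathcal G_j\text{ and }\xi[x]=\xi'[\pi x]. \tag{9}$$

Initial states are 0-local, and free reads preserve locality. A $j$-local family, restricted to assignments induced from a higher level, is local at that level.

We construct runs in which a sum layer raises $j$ by one and a walk layer of order $k$ raises it by $k$. At the end $j=P+R$. The vertices $s$ and $t$ lie outside the single cell, so (9) proves the theorem.

**Sum layers.** Let the state be $j$-local, with level $j+1$ short. The multiset $\{\!\{z^\xi(x,v)\}\!\}_v$ is equivariant under $\mathcal G_{j+1}$. It suffices to show that it is unchanged when we flip a $(j+1)$-cell containing no entry of $x$.

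The flip exchanges the signs of the two slots that enter the cell's terminal $t$. Let $\pi\in\mathcal G_j$ swap the two inner vertices of its skeleton, so that $\pi$ fixes $x$. Match $v$ with $\pi v$ if $v$ lies in one of those two slots, and with itself otherwise. By (9), this bijection matches the two multisets.

**One walker.** Let $\Gamma=\prod_{i=1}^m\mathrm{Sym}(U_i)$ act on the long skeleton. Put $\varepsilon=2^{1-m/2}$ and $\lambda=(1+\varepsilon)/(1-\varepsilon)$.

**Lemma 1.** *Let $Q_0,\dots,Q_J$ be non-negative $\Gamma$-invariant functions of slots, and let $g_1,\dots,g_J$ be non-negative functions of a sign. Put*

$$Z(\xi)=\sum_{e_1,\dots,e_J}Q_0(e_1)\,Q_1(e_1,e_2)\cdots Q_J(e_J)\prod_ig_i(\xi_{e_i}). \tag{10}$$

*Then $Z(\xi)\le\lambda^JZ(-\xi)$.*

*Proof.* By splitting the sum, assume that each $e_i$ ranges over one bundle. Call $i$ a *visit* if this bundle is 0 or $m$, and identify these two bundles with $U_1$ and $U_m$. If there is no visit, $Z$ does not depend on $\xi$.

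Let $\mathcal P\subset\Gamma$ be the group of the eight signed permutations of the plane, acting on all inner stages at once. It contains $-I$, is transitive on each stage, and preserves the signs in bundles $1,\dots,m-1$.

Sum out the slots that are not visits. This leaves a non-negative $\mathcal P$-invariant matrix, independent of $\xi$, between each two consecutive visits. It leaves constants before the first visit and after the last.

Now substitute $v\mapsto-v$ at every visit to bundle $m$. This turns $Z(-\xi)$ into $Z(\xi)$, except that each matrix $M$ between a visit to bundle 0 and a visit to bundle $m$ is evaluated at $(u,-v)$. There are at most $J$ such matrices. It suffices to prove that $M_{uv}\le\lambda M_{u,-v}$ on $U_1\times U_m$. Crossings in the other direction follow by transposition.

Suppose that the crossing has consecutive slots in bundles whose indices differ by at least 2. The function $Q$ at that step is constant. So $M$ is a product of invariant functions of $u$ and of $v$, and is constant.

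Otherwise, for each $i=1,\dots,m$, take the first step from bundle $i-1$ to bundle $i$. By $\Gamma$-invariance, the function $Q$ at that step depends only on whether the head of the first slot equals the tail of the second. Cutting at these steps gives

$$M=B_1M_1B_2M_2\cdots M_{m-1}B_m,$$

where $B_i$ on $U_i\times U_i$ and $M_i$ on $U_i\times U_{i+1}$ are non-negative and $\mathcal P$-invariant.

For any such matrix $Y$, the vector $\sum_vY_{uv}v$ is fixed by the reflection that fixes $u$. It therefore equals $\sigma(Y)u$, where $\sigma(Y)$ is independent of $u$. Both $\sigma$ and the row sum $\mu$ multiply under products. We have $|\sigma(B_i)|\le\mu(B_i)$ and $|\sigma(M_i)|\le\mu(M_i)/\sqrt2$. Hence $|\sigma(M)|\le2^{-(m-1)/2}\mu(M)$.

Taking the inner product with $v$ gives $M_{uv}-M_{u,-v}=\sigma(M)\langle u,v\rangle$. Since $m$ is even, $|\langle u,v\rangle|=1/\sqrt2$, and $\mathcal P$ is transitive on the four pairs of lines $(\pm u,\pm v)$. So $M_{uv}+M_{u,-v}=\mu(M)/2$. The difference is thus at most $\varepsilon$ times the sum in modulus, as required. □

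**Several walkers.** Let $C$ be a $(j+k)$-cell whose top $k$ levels are long. Let $\mathcal G$ be the subgroup of $\mathcal G_j$ generated by the permutations inside $C$.

A *pattern of width $k$ and size $N$* is a sequence of tuples $y_0,\dots,y_T$ of distinct variables. Each tuple has length at most $k$, the first and last are empty, and there are $N$ variables in all. The pattern carries non-negative $\mathcal G$-invariant functions $f_\tau$, and a non-negative function $g_y$ on $\{1,-1,0\}$ for each variable $y$. When $C$ has sign $\xi$, its value is

$$Z(\xi)=\sum\prod_\tau f_\tau(y_{\tau-1},y_\tau)\prod_yg_y(\xi[y]).$$

Here the variables range over $C$, and $\xi[y]$ is the induced sign at level $j$.

**Lemma 2.** *Every such pattern satisfies $Z(\xi)\le\lambda^{kN}Z(-\xi)$.*

*Proof.* We use induction on $k$. For $k=0$ there are no variables.

For $k\ge1$, give each vertex of $C$ a *site* in the top skeleton: either a skeleton vertex, or the slot that contains it. A vertex in a slot also has an *address* within that slot. The group $\mathcal G$ is the wreath product of $\Gamma$ with the group $\mathcal G'$ of one slot. An orbit of tuples is therefore specified by the $\Gamma$-orbit of its sites and, for each occupied slot, the $\mathcal G'$-orbit of the addresses in it.

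By splitting the sum, assume that each $f_\tau$ is the indicator of one orbit. These orbits prescribe which variables lie in slots, and which variables of the same or consecutive tuples share a slot. We may assume that the prescriptions are consistent, since otherwise $Z=0$. Call the classes of the transitive closure of this sharing relation *components*.

For fixed sites, the sum over addresses is a product $\prod_cZ_c(\xi_{e(c)})$ over components. Here $e(c)$ is the slot of $c$, and $Z_c$ is a pattern in a $(j+k-1)$-cell, with tuples $y_\tau\cap c$. Variables at skeleton vertices contribute the constants $g_y(0)$.

Call $c$ *full* if it contains $k$ variables of a single tuple. Every other component has width at most $k-1$. By induction, its two values differ by a factor at most $\lambda^{(k-1)|c|}$. Replace each of them by the smaller one. The resulting sum $Z'$ satisfies

$$Z'\le Z\le\lambda^{(k-1)N}Z' .$$

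For each full component, choose one time at which it contains $k$ variables of a tuple. These times are distinct. At each of them, the sites of the whole tuple are a single slot. Sum out the sites of all the other tuples. What remains has the form (10), with $J\le N$ and with $g_i=Z_c$ for the full components $c$. By Lemma 1,

$$Z(\xi)\le\lambda^{(k-1)N}Z'(\xi)\le\lambda^{kN}Z'(-\xi)\le\lambda^{kN}Z(-\xi).\qquad\square$$

**Walk layers.** Let the colours be $j$-local, let the layer have order $k$, and let $\xi$ be a $(j+k)$-assignment. Fix a word $\alpha$, tuples $x$ and $x'$, and a $(j+k)$-cell $C$ containing no entry of either tuple.

Split $N^\xi_\alpha(x,x')$ according to three choices:

- which entries of the intermediate tuples lie in $C$;
- the values of the entries outside $C$;
- the level-$j$ sign of each entry inside $C$.

By (9), a colour is a function of a $\mathcal G_j$-orbit and a list of signs. Given the three choices, each colour constraint is therefore a $\mathcal G$-invariant function of the entries in $C$, and does not depend on the sign of $C$. The third choice is enforced by indicators $g_y$. So the count is a sum of patterns of width $k$ and size at most $k2^b$. By Lemma 2, flipping $C$ changes it by a factor at most $\lambda^{k^22^b}$.

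Let $\xi^\circ$ agree with $\xi$ on the cells that meet $x$ or $x'$, and equal 1 elsewhere. Report

$$\tilde N^\xi_\alpha(x,x')=N^{\xi^\circ}_\alpha(x,x').$$

The true counts are equivariant under $\mathcal G_{j+k}$, so the reports are $(j+k)$-local.

At most $n$ cells were flipped. The choice of $m$ gives $\varepsilon\le4^{-b}n^{-2}$, and so $\ln\lambda\le3\varepsilon$. Condition (6) gives $6k^2\le n$. The logarithm of the factor between the reported and true counts is therefore at most

$$3\varepsilon k^22^bn\le2^{-b-1}\le\ln(1+2^{-b}).$$

Thus (3) holds, which completes the construction of the runs. □

### Corollary 1

**Classical automata.** Let the automaton return all its pebbles to $s$ in one extra step. Colour each pair of consecutive pebble configurations by its atomic type. The probability of accepting is then $\sum_\alpha c_\alpha N_\alpha$, where $c_\alpha\ge0$ does not depend on the input and the words have length at most $T+1$. The probability of rejecting and the number of accepting computations have the same form.

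Apply Theorem 3 to one walk layer of order $k$, with $P=0$ and $b=\lceil\log_2(T+1)\rceil+4$, whose output is the list of reported sums. If (6) holds, each sum has the same reported value on the two inputs. Its true values then differ by a factor at most $17/15$.

No bounded-error, post-selected or nondeterministic acceptance rule can separate such inputs. So (6) fails, and $k>\log_2(n/3)/\log_2(16m)$ with $m=O(\log(nT))$.

**The quantum automaton.** Give each vertex register a blank state. Reflections exchange the blank with $|s\rangle$, with $|t\rangle$, or with the uniform superposition, and they commute with relabelling.

Start with $|v\rangle$ in the first register and prepare the uniform superposition over $u$ in the second. Rotate an ancilla so that it keeps amplitude $A_{uv}$ on $|0\rangle$, swap the registers, and undo the preparation. This unitary has $A/n$ as a block. One more control qubit gives the block $(I-A)/(n+1)$, whose singular values are at least $1/\mathrm{poly}(n)$.

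Given a unitary with a block whose singular values are at least $\eta$, singular value transformation implements $\Theta(\eta)$ times the inverse of that block to accuracy $\zeta$. It uses the unitary and its inverse $O(\eta^{-1}\log(1/\zeta))$ times, with a constant number of extra qubits [20]. Polynomially many Hadamard tests between $|s\rangle$ and $|t\rangle$ then determine the sign of $X_{st}$. □
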